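# An exact speed limit for stochastic approximation driven by slowly varying Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear stochastic approximation algorithm is driven by a Markov chain whose parameter is adjusted on line. We ask when stability of the chain for each fixed parameter is enough for the algorithm to track its target. We prove an inequality, with exact constants, that the parameter path must satisfy if the chain is to escape, and we show that tracking holds whenever the chain does not escape. This determines the critical speed of adaptation for geometric and stretched exponential return times. For polynomial return times and an $n$-dimensional parameter, safe step-sizes exist above $n/2$ moments and do not exist below. We also show that a standard actor-critic method can destabilize a queueing network in which all of its policies are stable.

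*Keywords:* Stochastic approximation; Controlled Markov chains; Stability; Reinforcement learning; Queueing networks

## 0. Introduction

Adaptive algorithms are usually justified by a frozen-parameter argument. One checks that the system behaves well for each fixed value of a parameter $\theta$, and infers that it behaves well when $\theta$ moves slowly. Konda and Tsitsiklis [10] proved a result of this kind for linear stochastic approximation with Markov noise. Their hypotheses, however, include moment bounds on the *time-varying* chain, so its stability is assumed rather than deduced. In their work on actor-critic methods [11], these bounds come from a single Lyapunov function that serves all policies.

Later work has largely kept this restriction. The state space is taken to be finite [20], or the frozen chains share a drift function [2,4], possibly with constants that depend on $\theta$ [1,9]. Alternatively, adaptation is confined to a bounded set of states [8], or the conclusion is local and holds with high probability [7]. In adaptive Monte Carlo, the corresponding hypothesis of [18] is known as containment. Some such hypothesis is needed, since an adaptive Gibbs sampler with ergodic frozen chains can be transient [13].

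This paper determines how much slowness can take the place of these hypotheses. Suppose that $\theta\in\mathbb R^n$, that the transition likelihoods have sensitivity $\sigma$ to $\theta$, and that each frozen chain stays away from a set $A$ for $N$ steps with probability $O(e^{-R(N)})$. Let $D_N$ be the sum of squared deviations of $\theta_0,\dots,\theta_{N-1}$ from their mean. We show that, under any adaptation rule, the chain can leave $A$ forever only if
$$\sigma\sqrt{D_N}+\sqrt{n\log N}\ \ge\ (1-o(1))\sqrt{2R(N)},$$
and that none of the three constants can be improved. When the chain keeps returning, tracking follows from hypotheses on the frozen chains alone. We know of no earlier sharp condition of this type.

Section 1 describes a learning problem in which the frozen-parameter argument fails. Section 2 contains the results, and Section 3 explains the ideas behind them. The proofs occupy Sections 4–7.

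## 1. Motivation

Consider the two-station network of [12,19]. Jobs of type $+1$ visit buffer 1 at station 1 and then buffer 2 at station 2. Jobs of type $-1$ visit buffer 3 at station 2 and then buffer 4 at station 1. Let $X(k)=(X_1(k),\dots,X_4(k))$ be the buffer contents, initially zero, and let $|X(k)|$ be their sum.

At time $k$, a controller selects $U_k=+1$ with probability $\theta_k\in[\delta,1-\delta]$, and $U_k=-1$ otherwise. Each station attends to its buffer of type $U_k$ if that buffer is non-empty, and to its other buffer if not. Then exactly one of six events occurs:

- an arrival at buffer 1 or 3, with probability $\lambda=0.03$ each;
- a service attempt at buffer 1 or 3, with probability $\nu=0.43$ each;
- a service attempt at buffer 2 or 4, with probability $\mu=0.04$ each.

An attempt moves a job forward if the buffer is non-empty and attended. Each station has load $\lambda/\nu+\lambda/\mu<1$.

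Let $\Delta=X_2-X_4$ and $s_k=\operatorname{sgn}\Delta(k)$. The controller earns a unit reward for favoring the type with more jobs in process. It uses the one-step actor-critic method with discount factor $\rho\in[0,1)$ and one critic weight for each value of $s_k$:
$$\begin{aligned}
d_k&=I\{U_k=s_k\}+\rho\, r_k(s_{k+1})-r_k(s_k),\\
r_{k+1}(s_k)&=r_k(s_k)+\gamma_kd_k,\\
\theta_{k+1}&=\Pi(\theta_k+\beta_kd_k\psi_k).
\end{aligned}$$
Here $r_0=0$, $\gamma_k\in[0,1]$, the other weights are unchanged, and $\Pi$ is the projection on $[\delta,1-\delta]$. The score $\psi_k$ is $1/\theta_k$ if $U_k=1$, and $-1/(1-\theta_k)$ otherwise.

Every fixed $\theta$ makes this network geometrically ergodic, so one expects slow learning to be harmless. We will see that every step-size $\beta_k=(k+1)^{-b}$ with $0<b<1$ can make the queues grow linearly. Separating the time scales of the actor and the critic does not help.

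## 2. Main results

Let $\{P_\theta:\theta\in\Theta\}$ be a jointly measurable family of transition kernels on a Polish space $\mathbb Y$, where $\Theta\subset\mathbb R^n$ is closed and convex. We write $\mathbf P^\theta_y$ and $\mathbf E^\theta_y$ for the *frozen chain* with kernel $P_\theta$ and initial state $y$. Fix a measurable set $A\subset\mathbb Y$, and let $\tau=\min\{k\ge1:Y_k\in A\}$.

The actual process $(Y_k,\theta_k)$ is adapted to a filtration $\{\mathscr F_k\}$, with $Y_0\in A$ and $\theta_0$ deterministic. It drives the iteration
$$r_{k+1}=r_k+\gamma_k\big(h_{\theta_k}(Y_{k+1})-G_{\theta_k}(Y_{k+1})r_k\big)\tag{1}$$
in $\mathbb R^m$, where $h$ and $G$ are measurable. We say that the chain *escapes* if it visits $A$ only finitely often. The letter $C$ denotes constants that may change from line to line.

**Assumption 1.** The conditional law of $Y_{k+1}$ given $\mathscr F_k$ is $P_{\theta_k}(Y_k,\cdot)$.

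**Assumption 2 (Smooth likelihoods).** There is $\sigma>0$ such that, for all $y,\theta,\vartheta$, the measure $P_\theta(y,\cdot)$ has a density $\ell$ with respect to $P_\vartheta(y,\cdot)$, and
$$\int \ell^{1+s}\,dP_\vartheta(y,\cdot)\le\exp\big(\tfrac12s(1+s)\sigma^2|\theta-\vartheta|^2\big)\qquad\forall s>0 .$$

This holds for Gaussian policies with unit covariance and a $\sigma$-Lipschitz mean. By [6], it also holds whenever $|\log\ell|\le\sigma|\theta-\vartheta|$. It therefore covers all randomized policies whose score is bounded by $\sigma$.

**Assumption 3 (Frozen return times).** For all $\theta\in\Theta$, $y\in A$ and $N\geq 1$,
$$\mathbf P^\theta_y(\tau>N)\le Ce^{-R(N)},$$
where $R$ is positive, non-decreasing and unbounded, and $R(N+1)/R(N)\to1$.

The remaining assumptions are used only for the iteration (1).

**Assumption 4 (Step-sizes).** The $\gamma_k$ are deterministic and non-increasing, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Moreover, $|\theta_{k+1}-\theta_k|/\gamma_k\to0$, w.p.1.

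**Assumption 5 (Frozen averages).** Write $f_\theta=(h_\theta,G_\theta)$. There are functions $W\ge1$ on $\mathbb Y$ and $\bar f=(\bar h,\bar G)$ on $\Theta$ such that:

1. $|f_\theta(y)|\le W(y)$ and $|f_\theta(y)-f_\vartheta(y)|\le W(y)|\theta-\vartheta|$.
2. For some $p_0>3$, $\ \sup_{\theta,\,y\in A}\mathbf E^\theta_y\big[(\sum_{k=1}^\tau W(Y_k))^{p_0}\big]<\infty$.
3. $\epsilon_N:=\sup_{\theta,\,y\in A}\mathbf E^\theta_y\big|N^{-1}\sum_{k=1}^Nf_\theta(Y_k)-\bar f(\theta)\big|\to0$.

When $A$ is a single state, part 3 follows from the other two, with $\bar f$ the steady-state mean (see Section 5).

**Assumption 6 (Frozen stability).** For some $a>0$, we have $|e^{-t\bar G(\theta)}|\le Ce^{-at}$ for all $\theta$ and $t\ge0$.

Define the *dispersion* of the parameter path by
$$D_N=\min_{\vartheta}\sum_{k<N}|\theta_k-\vartheta|^2=\frac1N\sum_{k<l<N}|\theta_k-\theta_l|^2 .\tag{2}$$
The minimum is attained at the mean of $\theta_0,\dots,\theta_{N-1}$, and $D_N$ is non-decreasing.

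**Theorem 7 (Speed limit).** *Under Assumptions 1–3, w.p.1 on the event that the chain escapes,*
$$\liminf_N\frac{\sigma\sqrt{D_N}+\sqrt{n\log N}}{\sqrt{2R(N)}}\ge1 .\tag{3}$$

**Theorem 8 (Tracking).** *Under Assumptions 1, 2 and 4–6, w.p.1 on the event that the chain does not escape,*
$$\lim_k|r_k-\bar G(\theta_k)^{-1}\bar h(\theta_k)|=0.$$

Given $n$, $\sigma$ and $R$, call a positive deterministic sequence $\{\beta_k\}$ *safe* if escape has probability zero for every process that satisfies Assumptions 1–3 and $|\theta_{k+1}-\theta_k|\le\beta_k$. Let $K_N$ be the dispersion of the scalar path $t_k=\sum_{l<k}\beta_l$. Identity (9) below gives
$$K_N=\sum_{k=1}^{N-1}\frac1{k(k+1)}\Big(\sum_{l<k}(l+1)\beta_l\Big)^2 .\tag{4}$$
The last expression in (2) shows that $D_N\le K_N$, which yields the following.

**Corollary 9.** *The sequence $\{\beta_k\}$ is safe if*
$$\liminf_N\frac{\sigma\sqrt{K_N}+\sqrt{n\log N}}{\sqrt{2R(N)}}<1 .$$
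*At such a speed, Assumptions 1–6 imply tracking w.p.1.*

The next result is a converse.

**Theorem 10 (Sharpness).** *Fix $n$, $\sigma$, $R$ and $\epsilon>0$. In each case below, there is a process that satisfies Assumptions 1–3 and escapes with probability at least $1-\epsilon$. The set $A$ is a single state, which every frozen chain reaches w.p.1 from every initial state.*

(a) *A positive sequence $\{\beta_k\}$ is given, with*
$$\liminf_N\frac{\sigma^2K_N+n\log N}{2R(N)}>1 .$$
*The process then satisfies $|\theta_{k+1}-\theta_k|\le\beta_k$.*

(b) *$R(N)\sim p\log N$, and $\kappa>0$ is given, with $n<2p<(1+\kappa)^2n$. The process then satisfies $\sigma^2D_N\sim\kappa^2n\log N$ when it escapes.*

In case (b), the ratio in (3) tends to $(1+\kappa)\sqrt{n/(2p)}$, which can be any number above one. Thus (3) is exact even when all three terms have the same order. For step-size sequences, the two results give the following picture.

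1. *Tails lighter than every power.* If $R(N)/\log N\to\infty$, a sequence is safe when $\liminf_N\sigma^2K_N/(2R(N))<1$, and unsafe when this limit exceeds one. Take $R(N)=aN^\alpha$ with $0<\alpha\le1$, and $\beta_k\sim ck^{-(3-\alpha)/2}$. Then (4) gives $K_N\sim4c^2N^\alpha/(\alpha(1+\alpha)^2)$, so the critical speed is
$$\beta_k^*=\frac{1+\alpha}{\sigma}\sqrt{\frac{a\alpha}2}\;k^{-(3-\alpha)/2}.\tag{5}$$
For $\alpha<1$, no power law with $\sum_k\beta_k=\infty$ is safe.

2. *Tails $N^{-p}$ with $p>n/2$.* For $\beta_k\sim ck^{-3/2}$, we have $K_N\sim4c^2\log N$. This speed is safe if $2\sigma c<\sqrt{2p}-\sqrt n$, and unsafe if $2\sigma c>\sqrt{2p-n}$. We do not determine the critical $c$ in this case.

3. *Tails $N^{-p}$ with $p<n/2$.* No positive sequence is safe, however fast it decays.

Learning requires $\sum_k\beta_k=\infty$, and a single non-increasing sequence with this property is safe throughout cases 1 and 2. Let $N_0=0$ and $\beta_k=1/N_j$ for $N_{j-1}\le k<N_j$. At $N=\lfloor N_j^{2/3}\rfloor$, measuring deviations from $t_{N_{j-1}}$ gives $K_N\le j^2N_{j-1}+1$. This is $o(\log N)$ if the $N_j$ grow fast enough. Hence $n/2$ moments mark the boundary for safe learning with a deterministic speed bound.

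The chains in Theorem 10 are built for the purpose. Our last result shows that escape also occurs in a classical model.

**Theorem 11.** *There is $\delta>0$ such that, for every $\rho$, the system of Section 1 has the following properties, for suitable $c_0,c_1,c_2>0$.*

(a) *Every frozen chain is geometrically ergodic. If $\limsup_kk\beta_k\le c_0$, the network empties infinitely often, w.p.1.*

(b) *If $\beta_k\downarrow0$ and $\liminf_kk\beta_k\ge c_1$, then $\liminf_k|X(k)|/k>0$ with positive probability.*

(c) *If $\beta_k$ is any constant in $(0,c_2]$, then $|X(k)|\to\infty$, w.p.1.*

Theorem 8 has the same conclusion as the main theorem of [10]. It needs no bounds on the time-varying chain and no solutions of the Poisson equation. It asks for slightly more than three moments instead of all moments, and it replaces positive definiteness by Assumption 6. In exchange we require Assumption 2, which is absent from [10] and excludes policies whose sensitivity to $\theta$ grows with the state. We also omit the additional martingale term allowed there.

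The closest precedent for Theorem 10 is the counterexample of [13], which does not identify a threshold. The closest precedent for Theorem 11 is [3], where Q-learning is shown to be unstable in queueing models that admit a stable policy. In our example, every policy available to the learner is stable. The growing oscillation is the one found in [12,19], here produced by the learner. Note that the reward is chosen to provoke it and is not a holding cost.

## 3. Overview of the proofs

Using $\theta$ in place of $\vartheta$ for one step costs at most $\sigma^2|\theta-\vartheta|^2/2$ in relative entropy. Over $N$ steps, the actual process should therefore lie within $\sigma^2D_N/2$ of the best frozen chain. To escape, it must make likely an event to which that chain gives probability $e^{-R(N)}$. The best frozen chain is known only in hindsight, and there are about $N^{n/2}$ distinguishable candidates. Hölder's inequality combines these two costs, and the right exponent produces the square roots in (3).

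The underlying change of measure is a form of the Rényi composition argument from differential privacy [6,15]. The count $N^{n/2}$ is familiar from universal coding [16].

For tracking, we apply the same change of measure to short blocks that begin in $A$. This averages out the noise, and a contraction argument in the manner of [5,10] completes the proof.

For sharpness, we let the chain test whether its own parameter is frozen, using a mixture likelihood ratio as in [17]. The chain returns to $A$ as soon as the evidence of motion falls below $R(N)$ by a fixed margin.

## 4. Proof of the speed limit

**Lemma 12.** *Let $s>0$ and $q=s/(1+s)$. Let $\vartheta\in\Theta$ be $\mathscr F_i$-measurable, and put $\Sigma=\sum_{k=i}^{i+N-1}|\theta_k-\vartheta|^2$. Under Assumptions 1 and 2, for any measurable $F\ge0$ on $\mathbb Y^N$, which may also depend on $\vartheta$,*
$$\mathbf E\big[F(Y_{i+1},\dots,Y_{i+N})^q\,e^{-s\sigma^2\Sigma/2}\,\big|\,\mathscr F_i\big]\le\big(\mathbf E^\vartheta_{Y_i}F(Y_1,\dots,Y_N)\big)^q .$$

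**Proof.** For $u\ge0$, Hölder's inequality with exponents $1/q$ and $1+s$ gives
$$\int u^q\,dP_\theta(y,\cdot)=\int u^q\ell\,dP_\vartheta(y,\cdot)\le e^{s\sigma^2|\theta-\vartheta|^2/2}\Big(\int u\,dP_\vartheta(y,\cdot)\Big)^q .$$
Let $F_l$ be the expected value of $F$ when its first $l$ arguments are $Y_{i+1},\dots,Y_{i+l}$ and the others are generated from $Y_{i+l}$ by $P_\vartheta$. The inequality above shows that
$$F_l^q\exp\Big(-\frac{s\sigma^2}2\sum_{k=i}^{i+l-1}|\theta_k-\vartheta|^2\Big),\qquad l=0,\dots,N,$$
is a non-negative supermartingale. Comparing $l=N$ with $l=0$ proves the lemma. □

For a constant path and $s=1$, the lemma reads
$$\mathbf E^\theta_yF^{1/2}\le e^{\sigma^2N|\theta-\vartheta|^2/2}(\mathbf E^\vartheta_yF)^{1/2}.\tag{6}$$
Taking $F=I\{\tau>N\}$ shows that a geometric tail bound at $\vartheta$ extends to a neighborhood of $\vartheta$. So, if $\Theta$ is compact and each frozen chain has a geometric tail uniformly on $A$, Assumption 3 holds with $R(N)=aN$ for some $a>0$.

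We now prove Theorem 7. The escape event is the union of the events
$$E_i=\{Y_i\in A,\ Y_k\notin A\ \text{for all }k>i\}.$$
Fix $i$ and $b\in(0,1)$, and let
$$B_N=\big\{\sigma\sqrt{D_N}+\sqrt{n\log N}\le b\sqrt{2R(N)}\big\}.$$
Write $R=R(N)$, and define $v\ge 0$ by $n\log N=2v^2R$. We may assume that $u=b-v\ge0$, since otherwise $B_N$ is empty. On $B_N$, we have $\sigma^2D_N/2\le u^2R$.

Let $\mathcal N$ be a maximal $N^{-1/2}$-separated subset of $\{\vartheta\in\Theta:|\vartheta-\theta_0|\le\sqrt{2R}/\sigma\}$. Comparing volumes gives
$$|\mathcal N|\le C(RN)^{n/2}=CR^{n/2}e^{v^2R}.$$
The mean of $\theta_0,\dots,\theta_{N-1}$ belongs to $\Theta$ and is within $\sqrt{D_N}$ of $\theta_0$. Hence, on $B_N$, it is within $N^{-1/2}$ of some $\vartheta\in\mathcal N$, and this $\vartheta$ satisfies $\sum_{k<N}|\theta_k-\vartheta|^2\le D_N+1$.

For each fixed $\vartheta\in\mathcal N$, apply Lemma 12 to the indicator that $Y_{i+1},\dots,Y_N$ all lie outside $A$. Markov's inequality and a union bound yield
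$$\mathbf P(E_i\cap B_N)\le CR^{n/2}e^{v^2R}\;e^{s(u^2R+\sigma^2/2)}\;\big(Ce^{-R(N-i)}\big)^q .$$
Choose $q=v+(1-b)/2$, so that $1-q=u+(1-b)/2$. Then $s=q/(1-q)\le2/(1-b)$, and
$$v^2+su^2-q\le qv+qu-q=-q(1-b)\le-\tfrac12(1-b)^2 .$$
Since $R(N-i)/R(N)\to1$, it follows that for all large $N$,
$$\mathbf P(E_i\cap B_N)\le e^{-(1-b)^2R(N)/4}.$$

Let $N_j$ be the least $N$ with $R(N)\ge j$. By the Borel–Cantelli lemma, w.p.1 on $E_i$, only finitely many of the $B_{N_j}$ occur. For general $N$, put $j=\lfloor R(N)\rfloor$. Then $N_j\le N$ and $R(N_j)\ge R(N)-1$. The numerator in (3) is non-decreasing, so the lower limit is at least $b$. Letting $b\uparrow1$ completes the proof. □

## 5. Proof of tracking

We may assume that $|\theta_{k+1}-\theta_k|\le\gamma_k$ for all $k\ge k_0$, with $k_0$ deterministic. Indeed, at the first violation after $k_0$, cancel the offending update and continue with the frozen chain. The modified process satisfies our assumptions, and it equals the original one with probability tending to one as $k_0\to\infty$.

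We start with the frozen chains. For an integer $N$, let $\tau_N=\min\{k\ge N:Y_k\in A\}$ and
$$U=\sum_{k=1}^{\tau_N}W(Y_k),\qquad V=\Big|\sum_{k=1}^{\tau_N}(f_\theta(Y_k)-\bar f(\theta))\Big| .$$

**Lemma 13.** *Under $\mathbf P_y^\theta$, uniformly in $\theta$ and $y\in A$, we have $\|U\|_{p_0}\le CN$ and $\|V\|_2\le\eta_NN$, where $\eta_N\to0$. The function $\bar f$ is bounded and uniformly continuous.*

**Proof.** The first $N$ excursions from $A$ cover the times $1,\dots,\tau_N$. The strong Markov property and Minkowski's inequality give the bound on $U$. Assumption 5(3) then shows that $\bar f$ is bounded, so $V\le CU$.

The times $N<k\le\tau_N$ lie in a single one of these $N$ excursions. The largest of the $N$ excursion sums of $W$ has $L^{p_0}$ norm at most $CN^{1/p_0}$. Thus $\|V\|_1\le N\epsilon_N+CN^{1/p_0}$, and
$$\mathbf E^\theta_yV^2\le(\mathbf E^\theta_yV\cdot\mathbf E^\theta_yV^3)^{1/2}=o(N^2).$$

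The same interpolation shows that Assumption 5(3) holds in $L^2$, with some $\epsilon_N'\to0$. Apply (6) to $F=|N^{-1}\sum_{k=1}^Nf_\vartheta(Y_k)-\bar f(\vartheta)|^2$. Together with Assumption 5, this gives
$$|\bar f(\theta)-\bar f(\vartheta)|\le\epsilon_N+C|\theta-\vartheta|+e^{\sigma^2N|\theta-\vartheta|^2/2}\epsilon_N' .$$
Uniform continuity follows by choosing first $N$ and then $|\theta-\vartheta|$. □

If $A$ is a single state and $\bar f$ is the steady-state mean, the excursion sums of $f_\theta-\bar f(\theta)$ are i.i.d. and centered. Wald's identity gives $\mathbf E^\theta_yV^2\le CN$. The above bound on the largest excursion then proves Assumption 5(3), as claimed in Section 2.

Fix $T>1$ such that $|e^{-t\bar G(\theta)}|\le1/2$ for all $\theta$ and $t\ge T-1$. Let $k^+$ be the largest $l$ with $\sum_{i=k}^{l-1}\gamma_i\le T$. By Assumption 4,
$$\max_{k\le l\le k^+}|\theta_l-\theta_k|\to0,\quad\text{w.p.1}.\tag{7}$$

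**Lemma 14.** *W.p.1 on the event that the chain does not escape,*
$$\limsup_k\sum_{i=k}^{k^+-1}\gamma_iW(Y_{i+1})<\infty,\qquad
\lim_k\max_{k\le l\le k^+}\Big|\sum_{i=k}^{l-1}\gamma_i\big(f_{\theta_i}(Y_{i+1})-\bar f(\theta_k)\big)\Big|=0 .$$

**Proof.** Fix $N$. Let $S_0$ be the first visit to $A$ at or after $k_0$, and let $S_{j+1}$ be the first visit at or after $S_j+N$. Put $g_j=\gamma_{S_j}$. Let $U_j$ and $V_j$ be the quantities $U$ and $V$ for the block $Y_{S_j+1},\dots,Y_{S_{j+1}}$, with $\theta=\theta_{S_j}$. If $S_j=\infty$, set $g_j=U_j=V_j=0$.

Let $I_j$ be the indicator of $\{U_j\le g_j^{-2/3}\}$. Since $W\ge1$, the variables $I_j$, $I_jU_j$ and $I_jV_j$ are determined by $\mathscr F_{S_j}$ and the next $\lfloor g_j^{-2/3}\rfloor$ states. Over that stretch, with $\vartheta=\theta_{S_j}$, we have $\Sigma\le g_j^2(g_j^{-2/3})^3=1$.

Apply Lemma 12 on each event $\{S_j=i\}$, with $q=3/p_0$, $2/p_0$ and $1/2$ in turn. By Lemma 13,
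$$\mathbf P(I_j=0\,|\,\mathscr F_{S_j})\le CN^3g_j^2,\qquad
\mathbf E[I_jU_j^2\,|\,\mathscr F_{S_j}]\le CN^2,\qquad
\mathbf E[I_jV_j\,|\,\mathscr F_{S_j}]\le C\eta_NN,$$
where $C$ does not depend on $N$. Since $\sum_jg_j^2\le\sum_k\gamma_k^2$, we have $I_j=1$ for all large $j$, w.p.1. For the same reason, the martingale
$$\sum_jg_j\big(Z_j-\mathbf E[Z_j\,|\,\mathscr F_{S_j}]\big)\tag{8}$$
is bounded in $L^2$ and converges, both for $Z_j=I_jU_j$ and for $Z_j=I_jV_j$.

Now suppose that all $S_j$ are finite, and consider a window $[k,l)$ with $l\le k^+$ and $k$ large. Since $g_jU_j\le g_j^{1/3}\to0$, the blocks cut by the ends of the window contribute $o(1)$ to either sum. In the complete blocks, replacing each $\gamma_i$ by $g_j$ changes either sum by at most
$$C\sum_j(g_j-g_{j+1})g_j^{-2/3}\le C\int_0^{\gamma_k}x^{-2/3}dx=o(1).$$
The same replacement in $\sum_i\gamma_i\le T$ shows that $N\sum_jg_j\le T+o(1)$, where $j$ runs over the complete blocks. The convergence of (8) now gives
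$$\sum_jg_jU_j\le CT+o(1),\qquad\sum_jg_jV_j\le C\eta_NT+o(1).$$

The first bound proves the first assertion. For the second, we replace $\theta_i$ and $\theta_k$ by $\theta_{S_j}$ in block $j$. The total error is $o(1)$, by the first assertion, (7), Assumption 5(1) and the uniform continuity of $\bar f$. The upper limit in question is therefore at most $C\eta_NT$, and $N$ is arbitrary. □

To finish the proof of Theorem 8, fix a sample path on which (7) and the conclusions of Lemma 14 hold. Assumption 6 bounds $\bar G^{-1}$, so $\bar r=\bar G^{-1}\bar h$ is bounded and uniformly continuous. For $k\le i\le k^+$, put
$$e_i=r_i-\bar r(\theta_k),\qquad G_i=G_{\theta_i}(Y_{i+1}),\qquad b_i=h_{\theta_i}(Y_{i+1})-G_i\bar r(\theta_k).$$
Then $e_{i+1}=e_i+\gamma_i(b_i-G_ie_i)$. The first part of Lemma 14 and the discrete Gronwall inequality give, over the window,
$$\max_i|e_i|+\sum_i|e_{i+1}-e_i|\le C(1+|e_k|).$$
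By the second part, the partial sums of $\gamma_ib_i$ and of $\gamma_i(G_i-\bar G(\theta_k))$ are $o(1)$. Summation by parts therefore yields, uniformly in $k\le l\le k^+$,
$$e_l=e_k-\bar G(\theta_k)\sum_{i=k}^{l-1}\gamma_ie_i+o(1)(1+|e_k|).$$
The sequence $\exp(-\bar G(\theta_k)\sum_{i=k}^{l-1}\gamma_i)\,e_k$ satisfies the same relation. By Gronwall's inequality again, it differs from $e_l$ by $o(1)(1+|e_k|)$.

Using (7), we conclude that the errors $a_l=|r_l-\bar r(\theta_l)|$ satisfy
$$a_{k^+}\le(\tfrac12+o(1))a_k+o(1),\qquad\max_{k\le l\le k^+}a_l\le Ca_k+o(1).$$
The first inequality gives convergence to zero along $k,k^+,(k^+)^+,\dots$, and the second extends it to the whole sequence. □

## 6. Proof of sharpness

After rescaling $\theta$, we may take $\sigma=1$. Let $\Theta=\mathbb R^n$.

A state is a finite word with letters $(z_0,u_0),(z_1,u_1),\dots$, where $z_k$ is in the closed unit ball of $\mathbb R^n$ and $u_k\in\mathbb R^n$. The set $A$ consists of the empty word. Certain words are *rejected*, and from these the chain moves to the empty word. From any other word, $P_\theta$ appends a letter $(z,u)$, where $z$ is uniform on the ball and $u$ is an independent $N(\theta,I)$ vector. Assumption 2 holds for this family.

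Each word determines a *nominal path* $\Phi_0=0,\Phi_1,\dots$, where $\Phi_k$ depends on the first $k$ letters. In case (a), fix a unit vector $e$, put $b_k=\min(\beta_k,2^{-k})$, and let
$$\Phi_{k+1}=\Phi_k+(\beta_k-b_k)e+b_kz_k .$$
In case (b), let
$$\Phi_1=z_0,\qquad\Phi_{k+1}=\Phi_k-\frac\kappa k(u_k-\Phi_k),\quad k\ge1 .$$
In this section, a bar with subscript $N$ denotes an average over the indices $1,\dots,N$. Define
$$\Lambda_N=\frac12\sum_{k=1}^N|u_k-\bar u_N|^2-\frac12\sum_{k=1}^N|u_k-\Phi_k|^2+\frac n2\log N .$$
A word of length $N+1\ge2$ is rejected if $\Lambda_N<R(N+2)-L$. The constant $L$ is chosen below.

The actual process uses $\theta_k=\Phi_k$ until the first rejection, and holds $\theta_k$ fixed afterwards. In case (a), it satisfies $|\theta_{k+1}-\theta_k|\le\beta_k$. Until the first rejection, its letters follow the law $\mathbf P^*$ under which the $z_k$ are uniform, the vectors $w_k=u_k-\Phi_k$ are standard normal, and all of them are independent.

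**Lemma 15.** *Assumption 3 holds, and every frozen chain reaches $A$ w.p.1 from every state.*

**Proof.** Let $\varphi$ be the standard normal density on $\mathbb R^n$. Since $\sum_k|u_k-\theta|^2=\sum_k|u_k-\bar u_N|^2+N|\bar u_N-\theta|^2$, we have
$$e^{\Lambda_N}\prod_{k=1}^N\varphi(u_k-\theta)=N^{n/2}e^{-N|\bar u_N-\theta|^2/2}\prod_{k=1}^N\varphi(u_k-\Phi_k).$$
So, for independent letters drawn with parameter $\theta$, the mean of $e^{\Lambda_N}$ is
$$N^{n/2}\,\mathbf E^*\big[e^{-N|\bar u_N-\theta|^2/2}\big].$$
Under $\mathbf P^*$, the vector $\Phi_1$ has a bounded density and is independent of $\bar u_N-\Phi_1$. The density of $\bar u_N$ has the same bound, so this mean is bounded uniformly in $N$ and $\theta$. The event $\{\tau>N+2\}$ requires $\Lambda_N\ge R(N+2)-L$. Markov's inequality now gives Assumption 3.

For the second assertion, extend any word by independent letters drawn with parameter $\theta$. Since $\sum_k|u_k-\bar u_N|^2\le\sum_k|u_k-\theta|^2$, the strong law for martingales gives, w.p.1,
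$$\begin{aligned}\Lambda_N&\le\frac n2\log N+\sum_{k=1}^N(\Phi_k-\theta)'(u_k-\theta)-\frac12\sum_{k=1}^N|\Phi_k-\theta|^2\\&\le\frac n2\log N-\frac14\sum_{k=1}^N|\Phi_k-\theta|^2+O(1).\end{aligned}$$
In case (b), this forces a rejection because $p>n/2$. In case (a), either $|\Phi_k|\to\infty$, or $\Phi_k$ has a limit whose law has a density. Thus $\liminf_k|\Phi_k-\theta|>0$ w.p.1, and $\Lambda_N\to-\infty$. □

**Lemma 16.** *Under $\mathbf P^*$, $\Lambda_N-R(N+2)\to\infty$, w.p.1.*

**Proof.** For any two sequences of vectors, induction on $N$ shows that
$$\sum_{k=1}^N(x_k-\bar x_N)'(y_k-\bar y_N)=\sum_{k=2}^N\frac{k-1}k(x_k-\bar x_{k-1})'(y_k-\bar y_{k-1}).\tag{9}$$
Let $v_k=\Phi_k-\bar\Phi_{k-1}$. The dispersion of $\Phi_1,\dots,\Phi_N$ is then $\tilde D_N=\sum_{k=2}^N\frac{k-1}k|v_k|^2$. Substituting $u_k=\Phi_k+w_k$ gives
$$2\Lambda_N=\tilde D_N+n\log N-N|\bar w_N|^2+2\sum_{k=2}^N\frac{k-1}kv_k'(w_k-\bar w_{k-1}).\tag{10}$$
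By the law of the iterated logarithm, $N|\bar w_N|^2=o(\log N)$.

The dispersion $D_{N+1}$ of $\Phi_0,\dots,\Phi_N$ exceeds $\tilde D_N$ by at most $|\bar\Phi_N|^2$. For each fixed $i\le N$, this is at most $2\tilde D_N/i+2\max_{k\le i}|\Phi_k|^2$. Hence $D_{N+1}-\tilde D_N=o(\tilde D_N+\log N)$.

In case (a), the vectors $\sqrt{(k-1)/k}\,(w_k-\bar w_{k-1})$ are independent and standard normal, and they are independent of the $v_k$. The last sum in (10) is thus a martingale with predictable variation $\tilde D_N$, so it is $o(\tilde D_N)+O(1)$.

Moreover, $\Phi_k-t_ke$ converges geometrically and so has bounded dispersion. The square root of the dispersion is a seminorm, which gives $\sqrt{D_N}=\sqrt{K_N}+O(1)$. Therefore $2\Lambda_N\sim K_{N+1}+n\log N$, and the claim follows from the hypothesis.

In case (b), we have $v_2=-\kappa w_1$ and $v_{k+1}=\frac{k-1}kv_k-\frac\kappa kw_k$. Hence $v_{k+1}=-\kappa\bar w_k$. We also have
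$$\sum_{k\le N}|\bar w_k|^2\sim n\log N,\quad\text{w.p.1}.$$
Indeed, the mean of this sum is $n\sum_{k\le N}1/k$. Its variance is $O(\log N)$, because $\operatorname{Cov}(|\bar w_k|^2,|\bar w_l|^2)=2n/l^2$ for $k\le l$. Chebyshev's inequality and the Borel–Cantelli lemma give convergence along $N=2^{j^2}$, and monotonicity gives it for all $N$.

It follows that $D_N\sim\tilde D_N\sim\kappa^2n\log N$. The martingale $\sum_k\frac{k-1}kv_k'w_k$ is $o(\log N)$, so the last term of (10) is asymptotic to $2\kappa n\log N$. Thus $2\Lambda_N\sim(1+\kappa)^2n\log N$, and the claim follows. □

By Lemma 16, we can choose $L$ so that, with probability at least $1-\epsilon$, no word is ever rejected. This proves Theorem 10. □

Tracking does fail in these examples. Suppose that $\liminf_NR(N)/\log N>3$, and take $m=1$, $G_\theta=1$, and $h_\theta$ the indicator of $A$. Assumptions 5 and 6 hold, and the target $1/\mathbf E^\theta\tau$ is bounded away from zero. Yet $r_k\to0$ when the chain escapes. Assumption 4 holds in case (a) whenever $\beta_k/\gamma_k\to0$, and in case (b) with $\gamma_k=(k+1)^{-2/3}$.

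## 7. Proof of Theorem 11

Take $Y_k=X(k)$, let $A$ consist of the empty network, and let $\mathscr F_k$ be the history before $U_k$ is drawn. Assumptions 1 and 2 hold with $\sigma=1/\delta$.

The critic weights stay in $[0,1/(1-\rho)]$, so $H_{k+1}=d_k\psi_k$ is bounded by $M=1/(\delta(1-\rho))$. If $|\Delta(k)|\ge2$, then $s_{k+1}=s_k$. Since the score has zero mean,
$$\mathbf E[H_{k+1}\,|\,\mathscr F_k]=s_k\qquad\text{when }|\Delta(k)|\ge2 .\tag{11}$$

We first prove part (a). By symmetry, consider a fixed $\theta\ge1/2$. Define the workloads
$$Z_1=\frac{X_1}\nu+\frac{X_3+X_4}\mu,\qquad Z_2=\frac{X_3}\nu+\frac{X_1+X_2}\mu .$$
When $X_1>0$, the mean increment of $X_1$ is at most $\lambda-\nu/2<0$. When station $i$ is non-empty, the mean increment of $Z_i$ is $\lambda/\nu+\lambda/\mu-1<0$. If station 2 is empty, then $Z_2=X_1/\mu$. If station 1 is empty, then $Z_1\le\nu Z_2/\mu$. For some $c>0$, the mean increments of $X_1^2$, $Z_2^2$ and $Z_1^2$ are therefore at most
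$$-cX_1+C,\qquad-cZ_2+CX_1+C,\qquad-cZ_1+CZ_2+C,$$
respectively.

For large $L$, the function $V=L^2X_1^2+LZ_2^2+Z_1^2$ thus has mean increment at most $-c'|X|+C'$, with $c'>0$. Its square root is comparable to $|X|$ and has bounded increments. By concavity, the mean increment of $\sqrt V$ is below a negative constant outside a finite set. Hence $e^{\eta\sqrt V}$ satisfies a geometric drift condition for small $\eta>0$.

The empty state is reachable from every state and has a self-loop. The drift condition therefore implies geometric ergodicity and a geometric tail for $\tau$ [14, Chapter 15]. By the remark after (6), Assumption 3 holds with $R(N)=aN$. Since $|\theta_{k+1}-\theta_k|\le M\beta_k$, part (a) follows from (5).

Parts (b) and (c) rest on the next lemma.

**Lemma 17.** *If $\delta$ is a sufficiently small absolute constant, the following holds for all $x_0$ larger than a constant depending on $\delta$ and $M$. Suppose that $X(0)=(0,x_0,0,0)$, that the actor and critic start anywhere in their ranges, and that $\beta_k$ is non-increasing with*
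$$\frac1{\delta(k+x_0)}\le\beta_k\le\frac\delta{M^2}.$$
*Then, with probability at least $1/2$, we have $|X(k)|\ge(k+x_0)/1200$ for all $k$.*

**Proof.** Let $b_i(k)$ be the probability, given $\mathscr F_k$, that buffer $i$ is non-empty and attended. Consider eight martingales with bounded increments. Six are the counts of arrivals and service completions, minus their compensators. The other two are $\sum_kz_k(H_{k+1}-\mathbf E[H_{k+1}|\mathscr F_k])$, for $z_k=1-\delta-\theta_k$ and for $z_k=\theta_k-\delta$.

By Azuma's inequality, for large $x_0$, with probability at least $1/2$ all eight are bounded by $\delta(k+x_0)$ at every time $k$. We work on this event, and assume that $\delta x_0\ge1$.

Say that time $u$ *starts a round of size $x$* if, at that time,
$$X_1+X_2=x,\qquad X_2-X_4\ge x/30,\qquad X_4\le x/30,\qquad u+x_0\le100x,$$
or if the same holds with the two types exchanged. Time 0 starts a round of size $x_0$. We show that a round of size $x\ge x_0$ is followed by a round of size at least $2x$.

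All times $k$ considered below satisfy $k+x_0\le600x$. The symbols $\approx$, $\lesssim$ and $\gtrsim$ denote relations that hold up to an additive error of an absolute constant times $\delta x$. For a time interval $I$, put $B_i=\sum_{k\in I}b_i(k)$. Up to such errors, the changes of $X_1,\dots,X_4$ over $I$ are
$$\lambda|I|-\nu B_1,\qquad\nu B_1-\mu B_2,\qquad\lambda|I|-\nu B_3,\qquad\nu B_3-\mu B_4 .\tag{12}$$

*Step 1: the actor follows $\Delta$.* Suppose that $\Delta\ge2$ throughout $I$, and let $z_k=1-\delta-\theta_k\in[0,1]$. The projection is non-expansive, so
$$2z_kH_{k+1}\le(z_k^2-z_{k+1}^2)/\beta_k+\beta_kM^2 .$$
Since $1/\beta_k$ is non-decreasing, the first term on the right sums over $I$ to at most $1/\beta_{\max I}$. By (11) and the bounds on $\beta_k$, we obtain $\sum_{k\in I}z_k\approx0$. Hence $\sum_{k\in I}(1-\theta_k)\approx0$.

Buffer 2 is non-empty on $I$, so $B_3\approx0$ and $B_2\approx|I|$. By (12), up to the stated errors, $X_1+X_2$ falls by $0.01|I|$, $X_3$ rises by $0.03|I|$, and $X_4$ does not rise.

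*Step 2: buffer 1 drains.* Let $v$ be the first time after $u$ with $\Delta\le1$, or $u+200x$ if that is earlier. Step 1 gives $v-u\lesssim100x$, so $\Delta(v)\le1$. Since $\Delta$ changes by at most one per step, $v-u\ge x/30-1$.

Let $I$ be the longest final subinterval of $[u,v)$ on which $X_1>0$. On $I$, we have $B_1\approx|I|$, so the change in $\Delta$ is $\gtrsim(\nu-\mu)|I|$. This change is not positive, by the definition of $v$. Hence $|I|\approx0$. In particular, $I$ is preceded by a time with $X_1=0$, and so $X_1(v)\approx0$.

*Step 3: the backlog moves to buffer 3.* We have $X_2(v)\le X_4(v)+1\lesssim x/30$. By Steps 1 and 2, this forces $v-u\ge90x$.

The quantity $X_1/\nu+X_4/\mu$ is at most $4x$ at time $u$. If station 1 were non-empty throughout $[u,v)$, then $B_1+B_4=v-u$ on that interval. By (12), the quantity would fall by approximately $(1-\lambda/\nu)(v-u)>80x$, which is impossible. So $X_4$ vanishes at some time in $[u,v)$, and Step 1 gives
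$$X_1(v)\approx X_2(v)\approx X_4(v)\approx0,\qquad v-u\approx100x,\qquad y:=X_3(v)\gtrsim3x .$$
Also, $y\le v+x_0\le300x$, because there is at most one arrival per step.

*Step 4: the types exchange roles.* Let $u'=v+y$ and $I=[v,u')$. Buffer 3 cannot empty during $I$, so $B_2+B_3=y$. Since $X_1+X_2$ starts near zero and stays non-negative, (12) gives $\mu B_2\lesssim\lambda y$. Thus $B_3\gtrsim y/4$. At time $u'$, we therefore have
$$X_4\gtrsim(\nu/4-\mu)y=0.0675y,\qquad X_2\lesssim0.03y,\qquad0.99y\lesssim X_3+X_4\lesssim1.03y .$$
Moreover, $u'+x_0\lesssim200x+y\lesssim68y$. For small $\delta$, it follows that $u'$ starts a round of size $X_3+X_4\ge2x$, with the types exchanged.

Finally, $X_1+X_2+X_3\gtrsim x$ on $[u,v]$, by Step 1, and $X_3+X_4\gtrsim0.99y$ on $[v,u']$. Hence $|X(k)|\ge x/2\ge(k+x_0)/1200$ throughout the round. □

Whatever the controller does, the empty network reaches $(0,x_0,0,0)$ in $2x_0$ steps, without emptying on the way, with probability at least $(\lambda\nu)^{x_0}$. For part (b), take $c_1=3/\delta$. When $x_0$ is large, the shifted step-sizes $\beta_{k+2x_0}$ satisfy the conditions of Lemma 17, and linear growth follows with positive probability.

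For part (c), take $c_2=\delta/M^2$, and fix $x_0$ large enough for Lemma 17 to apply to the given constant step-size. At each visit to the empty state, the conditional probability of never returning is at least $(\lambda\nu)^{x_0}/2$. So there are finitely many visits, w.p.1. From a state with at most $j$ jobs, the network empties within $2j$ steps with probability at least $\mu^{2j}$. Hence the set $\{|X|\le j\}$ is also visited only finitely often, for every $j$. □

## References

[1] C. Andrieu, V.B. Tadić, M. Vihola, On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic, Ann. Appl. Probab. 25 (2015) 1–45.

[2] Y. Atchadé, G. Fort, Limit theorems for some adaptive MCMC algorithms with subgeometric kernels, Bernoulli 16 (2010) 116–154.

[3] U. Ayesta, S. Foss, M. Jonckheere, V. Puricelli, On the instability of local learning algorithms: Q-learning can fail in infinite state spaces, arXiv:2510.25572, 2025.

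[4] V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, S. Meyn, The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning, Ann. Appl. Probab. 35 (2025).

[5] V.S. Borkar, S.P. Meyn, The o.d.e. method for convergence of stochastic approximation and reinforcement learning, SIAM J. Control Optim. 38 (2000) 447–469.

[6] M. Bun, T. Steinke, Concentrated differential privacy: simplifications, extensions, and lower bounds, in: Theory of Cryptography, Springer, 2016, pp. 635–658.

[7] C. Comte, M. Jonckheere, J. Sanders, A. Senen-Cerda, Score-aware policy-gradient and performance guarantees using local Lyapunov stability, J. Mach. Learn. Res. 26 (2025) 1–74.

[8] R.V. Craiu, L. Gray, K. Łatuszyński, N. Madras, G.O. Roberts, J.S. Rosenthal, Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms, Ann. Appl. Probab. 25 (2015) 3592–3623.

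[9] G. Fort, E. Moulines, P. Priouret, Convergence of adaptive and interacting Markov chain Monte Carlo algorithms, Ann. Statist. 39 (2011) 3262–3289.

[10] V.R. Konda, J.N. Tsitsiklis, Linear stochastic approximation driven by slowly varying Markov chains, Systems Control Lett. 50 (2003) 95–102.

[11] V.R. Konda, J.N. Tsitsiklis, On actor-critic algorithms, SIAM J. Control Optim. 42 (2003) 1143–1166.

[12] P.R. Kumar, T.I. Seidman, Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems, IEEE Trans. Automat. Control 35 (1990) 289–298.

[13] K. Łatuszyński, G.O. Roberts, J.S. Rosenthal, Adaptive Gibbs samplers and related MCMC methods, Ann. Appl. Probab. 23 (2013) 66–98.

[14] S.P. Meyn, R.L. Tweedie, Markov Chains and Stochastic Stability, Springer, London, 1993.

[15] I. Mironov, Rényi differential privacy, in: Proc. IEEE Computer Security Foundations Symposium, 2017, pp. 263–275.

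[16] J. Rissanen, Universal coding, information, prediction, and estimation, IEEE Trans. Inform. Theory 30 (1984) 629–636.

[17] H. Robbins, Statistical methods related to the law of the iterated logarithm, Ann. Math. Statist. 41 (1970) 1397–1409.

[18] G.O. Roberts, J.S. Rosenthal, Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms, J. Appl. Probab. 44 (2007) 458–475.

[19] A.N. Rybko, A.L. Stolyar, Ergodicity of stochastic processes describing the operation of open queueing networks, Problems Inform. Transmission 28 (1992) 199–220.

[20] N. Walton, An adiabatic theorem for policy tracking with TD-learning, arXiv:2010.12848, 2020.
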